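\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Time and Accuracy of Tree Inference\\ under the Perfect Phylogeny Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the \emph{perfect phylogeny model}, an evolutionary tree is inferred from the noisy frequencies of $q$ mutations in $p$ samples. Scoring one tree is fast, but there are $q^{q-2}$ trees. In this paper, we study how accurate tree inference can be, and how much time each level of accuracy costs. We measure accuracy by the mean squared error of the frequencies that the inferred model predicts. For independent Gaussian noise of standard deviation $0<\sigma\le1$, we show that the minimax error is $\eps_*=\min\{\sigma^2,\sigma^2/p+\sigma^{4/3}q^{-2/3}\}$, up to a factor $\mathcal{O}(\log^3(2/\eps_*))$. For every $\eps\le1$ with $\eps\ge\eps_*\log^3(2/\eps_*)$, we give a deterministic algorithm that returns a tree with expected error $\mathcal{O}(\eps)$ in $2^{\mathcal{O}(\tau\log^3 2\tau)}q^2p$ steps, where $\tau=\min\{q,1/\eps,\sqrt{p/\eps}\}$. It assumes nothing about the true tree or the fractions of the mutants. Under the randomized exponential time hypothesis, and for $p$ at least a large constant times $\log\tau$, no algorithm that returns a tree can lower the exponent $\tau$ by more than a polylogarithmic factor, even on noiseless data.
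\end{abstract}

\section{Introduction}

The perfect phylogeny model (PPM) describes a population in which each position of the genome mutates at most once, and no mutation is ever lost. Many tools rely on it to reconstruct the history of a tumor from bulk sequencing data \cite{elkebir,citup,phylowgs,orchard,fastbe}.

We follow the notation of Jia, Ray, Safavi and Bento \cite{jia}. The history is a tree $T$ on the nodes $\{1,\dots,q\}$, with $q\ge2$, rooted at $1$. Node $v$ stands both for a mutation and for the first mutant that carries it. Let $U_{v,w}=1$ if $v=w$ or $v$ is an ancestor of $w$, and let $U_{v,w}=0$ otherwise. There are $p$ samples. In sample $s$, a fraction $M_{v,s}$ of the genomes are copies of mutant $v$, and a fraction $F_{v,s}$ carry mutation $v$. The PPM says that $F$ belongs to
\begin{equation}\label{eq:ppm}
\PP(T)=\{UM:\ M\in\mathbb{R}^{q\times p},\ M\ge0,\ M^\top\ones=\ones\}.
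\end{equation}
We write $\PP=\bigcup_T\PP(T)$. Sequencing gives a noisy version $\hat F=F+W$ of $F$. From $\hat F$, we want a tree $\tilde T$ and fractions $\tilde M$ whose prediction $\tilde F\in\PP(\tilde T)$ is close to $F$. Our question is: \emph{How close to $F$ can we get, and how long does it take?}

Different trees can explain the same $F$ exactly \cite{qi,marangola}, so $T$ cannot always be recovered. We therefore measure accuracy by $\|\tilde F-F\|^2/(qp)$, which we call the \emph{error}, where $\|\cdot\|$ is the Frobenius norm. When $F$ does determine the tree of clones with some margin, a small error recovers that tree (Corollary \ref{cor:clones}).

For Gaussian noise, the maximum likelihood tree solves
\begin{equation}\label{eq:search}
\min_T\ \C(T),\qquad \C(T)=\dist(\hat F,\PP(T))=\min_{F'\in\PP(T)}\|\hat F-F'\|.
\end{equation}
Ref.~\cite{jia} computes the projection in $\C(T)$ exactly in $\mathcal{O}(q^2p)$ steps, and solves \eqref{eq:search} for $q\le11$ by trying all $q^{q-2}$ trees. For larger $q$, it first merges the rows of $\hat F$ into a few clusters, as does \cite{citup}, and then tries all trees on the clusters. This raises three questions. How much accuracy does clustering lose? How many clusters are needed? Could a different method be much faster?

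\textbf{Contributions:} Let the noise entries be independent and sub-Gaussian with parameter $\sigma\le1$, and let $\eps\in(0,1]$ be a target error. Define
\begin{equation}\label{eq:params}
\eps_*=\min\Big\{\sigma^2,\ \frac{\sigma^2}{p}+\frac{\sigma^{4/3}}{q^{2/3}}\Big\},\qquad
\tau=\min\Big\{q,\ \frac1\eps,\ \sqrt{\frac p\eps}\Big\},\qquad L=\log\frac2\eps,
\end{equation}
where $\log$ is in base $2$.
(i) For every $\eps\ge\min\{\sigma^2,L^3\eps_*\}$, we reach expected error $\mathcal{O}(\eps)$ in $2^{\mathcal{O}(\tau\log^32\tau)}q^2p$ steps. We denoise the data, form $\mathcal{O}(\tau\log^22\tau)$ clusters, and try all trees on the clusters.
(ii) For Gaussian noise, no estimator has worst-case error below a constant times $\eps_*$. Hence, our algorithm can be made minimax optimal up to logarithmic factors, and at that accuracy $\tau\le p/\sigma$, however many mutations there are.
(iii) Under the randomized exponential time hypothesis, and for $p$ at least a large constant times $\log\tau$, the exponent $\tau$ is optimal up to a polylogarithmic factor among all algorithms that return a tree.

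\section{Related work}

Deciding whether a matrix belongs to $\PP$ is NP-complete \cite{elkebir}. Existing tools use integer programming \cite{elkebir,citup}, sampling \cite{phylowgs}, stochastic or greedy search \cite{orchard,fastbe}, or complete enumeration \cite{jia,ray}. Refs.~\cite{jia,fastbe} speed up the fit to one given tree, and refs.~\cite{qi,marangola} study how many trees fit noiseless data. We know of no earlier bound on the accuracy that clustering loses, and of no earlier lower bound that relates running time to accuracy.

When $T$ is known, each column of $F$ is a flow on $T$. Chatterjee and Lafferty \cite{chatterjee} introduced the problem of denoising such a flow, and Wang \cite{wang} recently characterized its minimax rate and gave an efficient estimator. These works do not search over trees.

The closest statistical results concern the case where $T$ is an unknown \emph{path}. The columns of $F$ are then monotone after an unknown permutation of the rows. Flammarion, Mao and Rigollet \cite{flammarion} found the minimax rate for this model, up to logarithmic factors. Pilliat, Carpentier and Verzelen \cite{pilliat} attained it in polynomial time, again up to logarithmic factors. Our statistical lower bound uses only paths, and is essentially theirs. Our other results show that branching leaves this rate unchanged, up to logarithmic factors, but changes the time needed to attain it.

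We borrow several tools. The heavy path decomposition is from \cite{sleator}, and the idea of denoising a signal on a tree by laying it out along a path appears in \cite{padilla}, for a known tree. Our clustering step is the greedy algorithm for $k$-means with extra centers, see e.g.\ \cite{hsu}. Our denoiser calls the recursive greedy algorithm of Chekuri and P\'al \cite{chekuri}. Our reduction starts from the nearly linear PCP theorem \cite{bensasson,dinur}, and uses codes in the style of Kautz and Singleton \cite{kautz}.

\section{Main results}\label{sec:main}

This section gives the main statements and the ideas behind them. All proofs are in the Appendix.

Throughout, the entries of $W$ are independent and satisfy $\EE e^{\lambda W_{v,s}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma\in[0,1]$ is known. This covers Gaussian noise. It also covers binomial read counts of depth at least $n$, with $\sigma^2=1/(4n)$. As in \cite{jia}, a step is an arithmetic operation or a comparison. The constants in our upper bounds are absolute.

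\begin{theorem}[Accuracy and running time]\label{th:upper}
Let $F\in[0,1]^{q\times p}$, and let $\eps\in(0,1]$ satisfy $\eps\ge\min\{\sigma^2,L^3\eps_*\}$. Given $\hat F=F+W$, Algorithm \ref{alg:main} finishes in $2^{\mathcal{O}(\tau\log^32\tau)}q^2p$ steps. It returns a tree $\tilde T$ and a matrix $\tilde F\in\PP(\tilde T)$ such that
\[
\EE\|\tilde F-F\|^2=\mathcal{O}\big(\dist(F,\PP)^2+\eps qp\big).
\]
\end{theorem}

If the PPM holds, the first term vanishes. If it holds only approximately, the algorithm competes with the best PPM approximation of $F$.

\begin{theorem}[Statistical limit]\label{th:stat}
Let $W$ have independent $\mathcal{N}(0,\sigma^2)$ entries, with $0<\sigma\le1$. There is an absolute constant $c>0$ such that every estimator $\tilde F$ satisfies
$\sup_{F\in\PP}\EE\|\tilde F-F\|^2\ge c\,\eps_*qp$.
\end{theorem}

We can take $\eps=\min\{\sigma^2,\eps_*\log^3(2/\eps_*)\}$ in Theorem \ref{th:upper}. The two theorems thus determine the minimax error up to a factor $\mathcal{O}(\log^3(2/\eps_*))$. This $\eps$ is at least $\sigma^2/p$, so $\tau\le p/\sigma$. For constant $\sigma$, we get $\tau=\mathcal{O}(\min\{p,q^{2/3}\})$.

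The \emph{randomized exponential time hypothesis} (ETH) states that, for some $c>0$, no randomized algorithm with error probability $1/3$ decides 3-SAT on $n$ variables in time $\mathcal{O}(2^{cn})$ \cite{ipz}.

\begin{theorem}[Computational limit]\label{th:eth}
Assume the randomized ETH. There are constants $a$ and $C_0$ with the following property. Let the integers $q,p$ and the rational $\eps$ be functions of an integer $t$, computable in time polynomial in $t$, such that, for all large $t$,
\[
\tau\ge t,\qquad p\ge C_0\log t,\qquad qp\le2^{t/\log^at}.
\]
No randomized algorithm that runs in time $2^{\mathcal{O}(t/\log^at)}$ can do the following for all large $t$: given any $q\times p$ matrix $F\in\PP$ whose entries are rationals of $\mathcal{O}(\log t)$ bits, return a tree $\tilde T$ with $\EE\dist(F,\PP(\tilde T))^2\le\eps qp$.
\end{theorem}

The theorem applies whichever of the three terms in \eqref{eq:params} determines $\tau$. The bound on $qp$ only ensures that there is time to read the input. The input has no noise, and noise cannot help, since an algorithm can simulate it to any precision that it reads.

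For example, let $p=q$ and let $\sigma$ be a positive constant. Up to logarithmic factors, the minimax error is $q^{-2/3}$, and for paths it is attained in polynomial time \cite{pilliat}. For general trees, under the randomized ETH, no polynomial-time algorithm returns a tree with error $q^{-\delta}$, for any fixed $\delta>0$. To see this, take $\eps=1/t$ and $q=p=t^{\lceil1/\delta\rceil}$ in Theorem \ref{th:eth}.

We can also translate error into tree recovery. Suppose that the mutations $2,\dots,q$ are partitioned into \emph{clones} $Q_1,Q_2,\dots$, and that all the mutations in $Q_j$ have the same row $f_j$ in $F$. For a tree $H$ whose nodes are the root and the clones, let
\[
\Delta(H)=\min_{X\in\PP(H)}\frac1{qp}\sum_j|Q_j|\,\|X_j-f_j\|^2 .
\]

\begin{corollary}[Recovering the tree of clones]\label{cor:clones}
In the setting of Theorem \ref{th:upper}, let $F\in\PP$, and suppose that $\Delta(H)\ge\mu>0$ for all trees $H$ other than one tree $H^*$. Draw one mutation uniformly at random from each clone. The ancestry relations of $\tilde T$ among these mutations are those of $H^*$ with probability at least $1-\mathcal{O}(\eps/\mu)$.
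\end{corollary}

The algorithm is given neither the clones nor their number.

\subsection{Useful observations}\label{sec:obs}

We write $F_v$ for row $v$ of $F$, and we compare rows component-wise. An \emph{antichain} is a set of nodes none of which is an ancestor of another. The first lemma is the sum condition of \cite{elkebir}.

\begin{lemma}[Sum condition]\label{lem:sum}
$F\in\PP(T)$ if and only if $F_1=\ones$ and, for every $v$, $F_v$ is at least the sum of the rows of the children of $v$, an empty sum being $0$. In this case, $F_v\ge\sum_{w\in A}F_w$ for every antichain $A$ of descendants of $v$.
\end{lemma}

If $A$ is a set of nodes that contains the root, let $T|A$ be the tree on $A$ with the ancestry relations of $T$. To \emph{expand} a non-root node is to replace it with a path, and to attach its children to the last node of this path.

\begin{lemma}[Restriction and expansion]\label{lem:closure}
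Let $F\in\PP(T)$. The submatrix formed by the rows in $A$ and any set of columns belongs to $\PP(T|A)$. If $T'$ is obtained by expanding $v$, then giving the row $F_v$ to every node of the new path yields a matrix in $\PP(T')$.
\end{lemma}

The rows of $F$ are $q$ points in $[0,1]^p$. Our algorithm rests on the following fact. Once we discard some rows of small total weight, the others lie on a closed curve whose length does not depend on $q$. A \emph{vertical path} is a path in $T$ from a node down to one of its descendants, or a single node.

\begin{lemma}[Short tour]\label{lem:tour}
Let $F\in\PP(T)$. There is a set $K$ of nodes, partitioned into vertical paths with top nodes $u_1,\dots,u_J$, such that
\[
\sum_{j=1}^JF_{u_j}\le L\ones\qquad\text{and}\qquad\sum_{v\notin K}\|F_v\|^2\le\eps qp .
\]
In particular, the rows in $K$ lie on a closed curve in $[0,1]^p$ that starts at $0$ and has $\ell_1$-length at most $2pL$.
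\end{lemma}

We use this curve twice. First, cutting it into equal pieces gives a good clustering. For a matrix $Y$ and a finite nonempty set $S$ of points, let $\cost_Y(S)=\sum_v\min_{x\in S}\|Y_v-x\|^2$. Let
\[
\tau_0=\min\{1/\eps,\sqrt{p/\eps}\},\qquad k=\lfloor2L\tau_0\rfloor+1 .
\]

\begin{lemma}[Few centers]\label{lem:centers}
If $F\in\PP$, there is a set $X$ of at most $k$ points with $\cost_F(X)\le2\eps qp$.
\end{lemma}

Second, rounding the curve to a grid gives a short description of $F$.

\begin{definition}\label{def:walk}
Let $m=\lceil\eps^{-1/2}\rceil$ and $\Gamma_b=\{0,1/m,\dots,1\}^b$. A \emph{walk} is a sequence of points of $\Gamma_b$ in which each move either stays in place or changes one coordinate by $1/m$.
\end{definition}

\begin{lemma}[Short walk]\label{lem:walk}
Let $F\in\PP$ have $b$ columns. There is a matrix $F^\circ$ with $\|F-F^\circ\|^2\le2\eps qb$ whose rows all lie on one walk from $0$ to $0$ with at most $2mbL$ moves.
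\end{lemma}

\subsection{The algorithm}\label{sec:alg}

Algorithm \ref{alg:main} has three stages. It replaces $\hat F$ with a matrix $G$ that is close to $F$, but that need not belong to $\PP$. It then clusters the rows of $G$. Finally, it tries every tree on the clusters, and scores each one with the projection algorithm of \cite{jia}. That algorithm takes a tree $T$ and a matrix $G$, and returns the closest point to $G$ in $\PP(T)$, together with its matrix $M$, in $\mathcal{O}(q^2p)$ steps.

\begin{algorithm}[h!]
\caption{Tree inference (input: $\hat F$, $\sigma$ and $\eps$; output: $\tilde T$, $\tilde M$ and $\tilde F$)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{if} $\eps\ge\sigma^2$ \textbf{then} $G=\hat F$ clipped to $[0,1]$, \textbf{else} $G=\text{Denoise}(\hat F)$\label{line:denoise}
\State $S=\{0\}$
\For{$i=1$ to $\min\{q,\lceil k\ln(1/\eps)\rceil\}$}\label{line:greedy}
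\State Add to $S$ a row $G_v$ that minimizes $\cost_G(S\cup\{G_v\})$
\EndFor
\State Group the nodes $v\ge2$ into clusters, by the point of $S$ that is closest to $G_v$
\For{each tree $H$, rooted at $1$, on the node $1$ and the nonempty clusters}
\State Expand each cluster into a path through its nodes, in any order, to get a tree $T$
\State Project $G$ onto $\PP(T)$ \Comment{Using \cite{jia}}
\EndFor
\State \textbf{return} the tree, fractions and projection for which the distance to $G$ is smallest
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity]\label{th:complexity}
Algorithm \ref{alg:main} forms $\mathcal{O}(\tau\log^22\tau)$ clusters. After line \ref{line:denoise}, it finishes in $2^{\mathcal{O}(\tau\log^32\tau)}q^2p$ steps.
\end{theorem}

\begin{theorem}[Quality of the fit]\label{th:fit}
For every $\eps\in(0,1]$ and every $G\in[0,1]^{q\times p}$ produced by line \ref{line:denoise},
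\[
\|G-\tilde F\|\le4\dist(G,\PP)+6\sqrt{\eps qp}.
\]
\end{theorem}

The clusters need not be connected in the best tree. To prove Theorem \ref{th:fit}, we keep the best-fitted node of each cluster, restrict the best tree to these nodes, and expand it again using Lemma \ref{lem:closure}.

Theorem \ref{th:fit} involves no probability. If we run the algorithm with $\sigma=0$ on any $\hat F\in[0,1]^{q\times p}$, it approximately solves \eqref{eq:search}, in the sense that $\C(\tilde T)\le4\min_T\C(T)+6\sqrt{\eps qp}$.

\subsection{Computing the denoised matrix}\label{sec:denoise}

Applied to the raw data, Theorem \ref{th:fit} only guarantees an error of order $\sigma^2+\eps$. To go below the noise level, we need the procedure \emph{Denoise}.

This procedure splits the samples into blocks of about $\sigma^2L/\eps$ columns, and treats each block $Y$ separately. A block of this width holds enough information to locate a typical row, and it is narrow enough that we can list the grid $\Gamma_b$. By Lemma \ref{lem:walk}, the true rows are close to a short walk. We therefore look for a short walk that is close to the rows of $Y$. There are few short walks, so we cannot overfit much. The walk ignores the sum condition, which the later stages of Algorithm \ref{alg:main} restore.

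We identify a walk $P$ with its set of points, and we define
\[
\gain_S(P)=\cost_Y(S)-\cost_Y(S\cup P).
\]
This function of $P$ is monotone and submodular. Algorithm \ref{alg:walk} and Lemma \ref{lem:cp} are the recursive greedy algorithm of \cite{chekuri} and its guarantee, specialized to our grid.

\begin{algorithm}[h!]
\caption{FindWalk (input: $x,y\in\Gamma_b$, $S$ and $j$; output: a walk from $x$ to $y$ with $2^j$ moves)}\label{alg:walk}
\begin{algorithmic}[1]
\State \textbf{if} $j=0$ \textbf{then return} $(x,y)$ if this is a walk, and \emph{fail} otherwise
\For{each $z\in\Gamma_b$} \Comment{Skip $z$ if one of the two calls fails}
\State $P_1=\text{FindWalk}(x,z,S,j-1)$
\State $P_2=\text{FindWalk}(z,y,S\cup P_1,j-1)$
\EndFor
\State \textbf{return} the concatenation $P_1P_2$ with the largest $\gain_S$, or \emph{fail} if there is none
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Recursive greedy \cite{chekuri}]\label{lem:cp}
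If $P^*$ is a walk from $x$ to $y$ with $2^j$ moves, then Algorithm \ref{alg:walk} returns a walk $P$ with $\gain_S(P)\ge\gain_S(P^*)/(j+1)$.
\end{lemma}

One call is not accurate enough, so Algorithm \ref{alg:denoise} repeats it. The excess cost then decreases geometrically, while the length of the walk grows only by a factor $\mathcal{O}(L^2)$.

\begin{algorithm}[h!]
\caption{Denoise (input: $\hat F$; output: $G$)}\label{alg:denoise}
\begin{algorithmic}[1]
\State Let $b_0=\lceil\sigma^2L/\eps\rceil$, and split the columns of $\hat F$ into blocks of widths in $[b_0,2b_0)$
\For{each block $Y$, of width $b$}
\State $d=\lceil\log(2mbL)\rceil$, \ $r=\lceil(d+1)\ln(1/\eps)\rceil$, \ $S=\{0\}$
\State \textbf{repeat} $r$ times: $S=S\cup\text{FindWalk}(0,0,S,d)$
\State Replace each row of $Y$ with its closest point in $S$, and store the result in $G$
\EndFor
\State \textbf{return} $G$
\end{algorithmic}
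\end{algorithm}

\begin{theorem}[Denoising]\label{th:denoise}
Let $F\in[0,1]^{q\times p}$ and $L^3\eps_*\le\eps<\sigma^2$. Algorithm \ref{alg:denoise} finishes in $2^{\mathcal{O}(\tau\log^32\tau)}qp$ steps, and
$\EE\|G-F\|^2\le8\dist(F,\PP)^2+\mathcal{O}(\eps qp)$.
\end{theorem}

\section{Limits to reducing computation time}\label{sec:lower}

To prove Theorem \ref{th:eth}, we encode a formula with nearly $\tau$ clauses in a $q\times p$ matrix. The difficulty is that $p$ can be much smaller than $\tau$. Each sample must then test many clauses at once, while its frequencies share a total mass of $1$.

Fix constants $D\ge1$ and $\gamma\in(0,1]$. Let $\varphi$ be a CNF formula with $n$ clauses. Each clause has one to three literals, on distinct variables, and each variable occurs in at least one and at most $D$ clauses. We call $\varphi$ \emph{far from satisfiable} if every assignment violates at least $\gamma n$ clauses.

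Besides the root, we create a node for each clause $c$, a node for each variable $x$, and a node for each of the two literals $\ell$ of each variable. Each of these nodes $u$ receives a set $A(u)$ of \emph{tags}:
\begin{equation}\label{eq:tags}
\begin{gathered}
A(c)=\{\alpha_c,\beta_c\},\qquad A(x)=\{\alpha_x\}\cup\{\alpha_c: x\text{ occurs in }c\},\\
A(\ell)=A(x)\cup\{\alpha_\ell\}\cup\{\beta_c:\ell\in c\},\quad\text{where $x$ is the variable of $\ell$.}
\end{gathered}
\end{equation}
There are at most $10n$ non-root nodes, and between $2n$ and $11n$ tags. Each node has at most $\kappa=2D+2$ tags. Each tag belongs to at least one and at most six literal nodes.

We think of a tag as a resource that a parent must supply to a child. A literal can host its variable, or the clauses that contain it, but not both, because they compete for the tags $\alpha_c$. Placing a variable under a literal means that this literal is false.

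Each tag is represented by a set of samples. Let $R=\lceil2\log(11n)\rceil+4$ and $h_0=2^{20\kappa}$.

\begin{lemma}[Samples for the tags]\label{lem:code}
Let $h$ be an integer with $h_0\le h\le n$. In randomized polynomial time, we can assign to each tag $\alpha$ a set $I_\alpha$ of $R$ out of $Rh$ columns, such that each column belongs to at least $1$ and at most $12n/h$ of these sets. With probability at least $15/16$, the sets of any two different tags share at most $R/(10\kappa)$ columns.
\end{lemma}

We define a matrix $B$ with $Rh$ columns. Its root row is $\ones$, and its other rows are given by
\begin{equation}\label{eq:B}
X_u=\sum_{\alpha\in A(u)}\ones_{I_\alpha},\qquad\Lambda=\sum_{\text{literals }\ell}X_\ell,\qquad B_{u,s}=\frac{X_{u,s}}{\Lambda_s},
\end{equation}
where $\ones_I$ is the indicator vector of $I$. Note that $1\le\Lambda_s\le72n/h$. The normalization makes the literals use all the mass of the root in every sample. Attaching many other nodes directly to the root therefore has a large cost.

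\begin{lemma}[Satisfiable formulas]\label{lem:complete}
If $\varphi$ is satisfiable, then $B\in\PP$.
\end{lemma}

\begin{lemma}[Formulas far from satisfiable]\label{lem:sound}
If $\varphi$ is far from satisfiable, and the intersection bound of Lemma \ref{lem:code} holds, then $\dist(B,\PP)^2\ge c_1Rh^2/n$, where $c_1>0$ depends only on $D$ and $\gamma$.
\end{lemma}

By repeating rows and columns, we obtain instances of every larger size.

\begin{theorem}[Gap]\label{th:gap}
Let $n\ge h_0$, $q>10n$ and $p\ge h_0R$. In randomized time polynomial in $qp$, we can build $F\in[0,1]^{q\times p}$, with rational entries of $\mathcal{O}(\log n)$ bits, such that the following holds. If $\varphi$ is satisfiable, then $F\in\PP$. If $\varphi$ is far from satisfiable, then, with probability at least $15/16$,
\[
\frac{\dist(F,\PP)^2}{qp}\ge c_2\min\Big\{\frac1n,\ \frac p{n^2\log n}\Big\},
\]
where $c_2>0$ depends only on $D$ and $\gamma$.
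\end{theorem}

Up to constants and a factor $\sqrt{\log n}$, the largest $n<q/10$ for which this gap exceeds $\eps$ is $\min\{q,1/\eps,\sqrt{p/\eps}\}$. This is the same quantity $\tau$ that we obtained by cutting the curve of Lemma \ref{lem:tour}.

\section{Conclusions and future work}

Clustering the mutations and then trying all small trees is a common heuristic. We showed that, with a denoising stage and about $\tau$ clusters, it reaches every error down to the minimax error, up to logarithmic factors. Under the randomized ETH, and with at least logarithmically many samples, its running time also has a nearly optimal exponent.

Our results are theoretical, and we did not try to make the denoiser practical. Three questions remain open. The first is to find the right exponent when $p$ is a fixed constant, a case that Theorem \ref{th:eth} does not cover. The second is to find the best error that polynomial time allows if we only want $G$, and no tree. The third is to determine the logarithmic factors.

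\newpage
\appendix
\noindent{\bf\Large Appendix}

\section{Proofs of the useful observations in Section \ref{sec:obs}}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
If $F=UM$, then $F_v$ is the sum of the rows of $M$ over the subtree rooted at $v$. Hence $F_1=\ones$. The nodes of an antichain have disjoint subtrees, and $M\ge0$, which gives all the inequalities. Conversely, let $M_v$ be $F_v$ minus the sum of the rows of the children of $v$. Then $M\ge0$, and summing over subtrees gives $F=UM$. The rows of $M$ sum to $F_1=\ones$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
The conditions of Lemma \ref{lem:sum} concern each column separately. The children of $v$ in $T|A$ form an antichain of descendants of $v$ in $T$, which proves the first claim. After an expansion, the condition holds with equality at every node of the new path except the last one. At all the other nodes it is one of the original conditions.
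\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tour}]
Let $n_v$ be the size of the subtree rooted at $v$, and let $K=\{v:n_v\ge\eps q\}$. This set contains the root and all the ancestors of its nodes. At each internal node of $T$, mark the edge to one child with the largest subtree. The marked edges partition $K$ into vertical paths. If the top node $u$ of one of these paths is not the root, then the edge to its parent $v$ is unmarked, and so $n_u\le n_v/2$.

Fix a node $w$, and consider the path from the root to $w$. If it contains $i+1$ top nodes, then the lowest one, $u$, satisfies $\eps q\le n_u\le2^{-i}q$. Hence, it contains at most $1+\log(1/\eps)=L$ top nodes. Its nodes outside $K$ all lie in the subtree of the highest of them, so there are fewer than $\eps q$ such nodes. Since $F_{v,s}=\sum_wU_{v,w}M_{w,s}$, and each column of $M$ is a probability vector, for every $s$ we get
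\[
\sum_jF_{u_j,s}\le L,\qquad\sum_{v\notin K}F_{v,s}^2\le\sum_{v\notin K}F_{v,s}\le\eps q .
\]

For each vertical path, start at $0$, visit its rows from the bottom node to the top node along straight segments, and return straight to $0$. No coordinate decreases on the way up, by Lemma \ref{lem:sum}. This loop thus has $\ell_1$-length $2\|F_{u_j}\|_1$. All the loops together have length at most $2pL$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:centers}]
Let $\lambda=p/\tau_0=\max\{\eps p,\sqrt{\eps p}\}$, and note that $\min\{\lambda,\lambda^2\}=\eps p$. Let $X$ consist of the points of the curve of Lemma \ref{lem:tour} at $\ell_1$ arc lengths $0,\lambda,2\lambda,\dots$. There are at most $\lfloor2pL/\lambda\rfloor+1=k$ such points, and $0\in X$.

For $v\in K$, some $x\in X$ has $\|F_v-x\|_1\le\lambda$. We also have $\|F_v-x\|_\infty\le\min\{1,\lambda\}$, and hence $\|F_v-x\|^2\le\min\{\lambda,\lambda^2\}=\eps p$. These rows cost at most $\eps qp$ in total. Assigning the other rows to $0$ costs at most another $\eps qp$.
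\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Apply Lemma \ref{lem:tour} with $b$ in place of $p$. For $v\in K$, let $F^\circ_v$ be $F_v$ rounded down to $\Gamma_b$. For $v\notin K$, let $F^\circ_v=0$. Then $\|F-F^\circ\|^2\le qb/m^2+\eps qb\le2\eps qb$.

Rounding down preserves the order of the rows along a vertical path. A walk that never decreases a coordinate can therefore start at $0$, visit all the rounded rows of the $j$th path, and reach $F^\circ_{u_j}$ after $m\|F^\circ_{u_j}\|_1$ moves. It can return to $0$ in the same number of moves. The sum over $j$ is at most $2mbL$.
\end{proof}

\section{Proofs of the properties of the algorithm in Section \ref{sec:alg}}

We first record some properties of the gain, valid for any matrix $Y$. Let $\delta_v(S)=\min_{x\in S}\|Y_v-x\|^2$. Then $\gain_S(P)=\sum_v\max\{0,\delta_v(S)-\delta_v(P)\}$. This formula and the definition of the gain show that
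\begin{gather}
\gain_{S'}(P)\le\gain_S(P)\ \text{ if }S\subseteq S',\label{eq:g1}\\
\gain_S(P\cup P')=\gain_S(P)+\gain_{S\cup P}(P')\le\gain_S(P)+\gain_S(P'),\label{eq:g2}\\
\gain_S(P\cup P')\ge\gain_S(P)\ge\cost_Y(S)-\cost_Y(P).\label{eq:g3}
\end{gather}
We also note that $\tau=\min\{q,\tau_0\}$, and that $\tau_0\ge\eps^{-1/2}$. Hence,
\begin{equation}\label{eq:L}
L\le2\log2\tau_0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:complexity}]
The number $k'$ of clusters is at most $q-1$, and at most $1+\lceil k\ln(1/\eps)\rceil=\mathcal{O}(\tau_0L^2)$. If $\tau=q$, we use the first bound. If $\tau=\tau_0$, we use the second bound and \eqref{eq:L}. In both cases, $k'=\mathcal{O}(\tau\log^22\tau)$. The same argument bounds the number of rounds of the loop in line \ref{line:greedy}.

All the squared distances between rows of $G$ take $\mathcal{O}(q^2p)$ steps to compute. After this, each round takes $\mathcal{O}(q^2)$ steps. By Cayley's formula, there are $(k'+1)^{k'-1}=2^{\mathcal{O}(\tau\log^32\tau)}$ trees $H$, and each projection takes $\mathcal{O}(q^2p)$ steps.
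\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fit}]
Let $F^*\in\PP(T^*)$ be a closest point to $G$ in $\PP$. Let $\rho=\|G-F^*\|$ and $\eta=\sqrt{\eps qp}$.

\textbf{Clustering:} By Lemma \ref{lem:centers} applied to $F^*$, and the triangle inequality, some set $X$ of at most $k$ points has $\cost_G(X)\le(\rho+\sqrt2\eta)^2$. Group the rows of $G$ by their closest point in $X$. Within a group, the best center is the centroid, and a uniformly random row of the group has, on average, twice the cost of the centroid. Hence, some set $S^*$ of at most $k$ rows of $G$ has $\cost_G(S^*)\le2(\rho+\sqrt2\eta)^2$.

Let $e_i=\cost_G(S)-\cost_G(S^*)$ after $i$ rounds of the loop in line \ref{line:greedy}. By \eqref{eq:g2} and \eqref{eq:g3}, some single row in $S^*$ has gain at least $e_i/k$. Thus $e_{i+1}\le(1-1/k)e_i$. Since $e_0\le qp$, after $\lceil k\ln(1/\eps)\rceil$ rounds we have $e_i\le\eta^2$. If the loop instead stops after $q$ rounds, the cost is $0$, because every round that starts with a positive cost adds a new row.

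Let $G'$ be $G$ with each row replaced by its closest point in the final set $S$, with ties broken as in the algorithm. In both cases,
\begin{equation}\label{eq:cluster}
\|G-G'\|\le\big(2(\rho+\sqrt2\eta)^2+\eta^2\big)^{1/2}\le\sqrt2\rho+3\eta .
\end{equation}

\textbf{Enumeration:} Consider a cluster, and let $x$ be the common row of its nodes in $G'$. Choose as its representative a node $v$ of the cluster that minimizes $\|F^*_v-x\|$. Restricting $T^*$ to the root and the representatives gives a tree $H$ on the clusters. Let $T$ be the expansion of $H$ that the algorithm examines.

Let $F'$ have root row $\ones$, and give every other node the row that its representative has in $F^*$. By Lemma \ref{lem:closure}, $F'\in\PP(T)$. By the choice of the representatives, $\|G'_v-F'_v\|\le\|G'_v-F^*_v\|$ for all $v\ge2$, and the two sides are equal for $v=1$. Therefore,
\[
\|G-\tilde F\|\le\|G-F'\|\le\|G-G'\|+\|G'-F^*\|\le2\|G-G'\|+\rho .
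\]
By \eqref{eq:cluster}, this is at most $(1+2\sqrt2)\rho+6\eta\le4\rho+6\eta$.
\end{proof}

\section{Proofs for computing the denoised matrix in Section \ref{sec:denoise}}

\begin{proof}[Proof of Lemma \ref{lem:cp}]
We repeat the argument of \cite{chekuri}, by induction on $j$. For $j=0$, we have $P=P^*$. For $j\ge1$, split $P^*$ at its midpoint $z$ into $P_1^*$ and $P_2^*$. Let $P_1$ and $P_2$ be the walks computed for this $z$, which exist by induction, and let $P=P_1P_2$. By induction and \eqref{eq:g1},
\begin{align*}
j\gain_S(P_1)&\ge\gain_S(P_1^*)\ge\gain_{S\cup P}(P_1^*),\\
j\gain_{S\cup P_1}(P_2)&\ge\gain_{S\cup P_1}(P_2^*)\ge\gain_{S\cup P}(P_2^*).
\end{align*}
Adding these inequalities, and using \eqref{eq:g2} and \eqref{eq:g3}, we get
\[
j\gain_S(P)\ge\gain_{S\cup P}(P^*)=\gain_S(P\cup P^*)-\gain_S(P)\ge\gain_S(P^*)-\gain_S(P).
\]
The returned walk has at least the gain of $P$.
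\end{proof}

\begin{proof}[Proof of Theorem \ref{th:denoise}]
\textbf{Parameters:} Since $\eps_*\le\eps<\sigma^2$, we have $\eps_*=\sigma^2/p+\sigma^{4/3}q^{-2/3}$. The assumption $\eps\ge L^3\eps_*$, and $L\ge1$, then give
\begin{equation}\label{eq:sizes}
p\ge\sigma^2L/\eps,\qquad q\ge\sigma^2L^4\eps^{-3/2}.
\end{equation}
In particular, $p\ge b_0$, so the blocks exist. Since $\sigma^2L/\eps>1$, every block width satisfies
\begin{equation}\label{eq:width}
\sigma^2L/\eps\le b\le4\sigma^2L/\eps\le4L/\eps .
\end{equation}
Hence, $\log(2b+1)$, $\log(m+1)$ and $d$ are all $\mathcal{O}(L)$, and $r=\mathcal{O}(L^2)$. The $r$ walks found for a block start and end at $0$. Together, they form a single walk from $0$ with
\[
N=r2^d=\mathcal{O}(bL^3\eps^{-1/2})
\]
moves. Note that $\log(N+1)=\mathcal{O}(L)$.

\textbf{Run-time:} One call to FindWalk at level $d$ leads to $\mathcal{O}((2|\Gamma_b|)^d)=2^{\mathcal{O}(bL^2)}$ recursive calls and evaluations of the gain. Each evaluation takes $\mathcal{O}(qbN)$ steps. The total over all blocks is $2^{\mathcal{O}(\sigma^2L^3/\eps)}qp$, by \eqref{eq:width}.

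If $\tau=q$, then $\sigma^2L^3/\eps\le\tau$ by \eqref{eq:sizes}. Otherwise, $\tau=\tau_0$. By \eqref{eq:sizes} and $\sigma\le1$, we have $\sigma^2/\eps\le\min\{p,1/\eps\}\le\tau_0$, and \eqref{eq:L} gives $\sigma^2L^3/\eps=\mathcal{O}(\tau\log^32\tau)$.

\textbf{Fit to the data:} Let $F^*$ be a closest point to $F$ in $\PP$. Fix a block $Y$. Until the last step of the proof, let $F$, $F^*$, $W$ and $G$ denote the columns of these matrices in the block, so that $Y=F+W$. By Lemmas \ref{lem:closure} and \ref{lem:walk}, there is a matrix $F^\circ$ with $\|F^*-F^\circ\|^2\le2\eps qb$ whose rows lie on a walk $P^*$ from $0$ to $0$. By staying in place, we can assume that $P^*$ has exactly $2^d$ moves. Neither $F^\circ$ nor $P^*$ depends on $W$.

Let $e_i=\cost_Y(S)-\cost_Y(P^*)$ after $i$ repetitions. By Lemma \ref{lem:cp} and \eqref{eq:g3}, we have $e_{i+1}\le(1-1/(d+1))e_i$. Since $e_0\le\|Y\|^2$, we get $e_r\le\eps\|Y\|^2$. Since $\cost_Y(P^*)\le\|Y-F^\circ\|^2$, it follows that
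\[
\|Y-G\|^2\le\|Y-F^\circ\|^2+\eps\|Y\|^2 .
\]
Substituting $Y=F+W$ and expanding the squares gives
\begin{equation}\label{eq:basic}
\|G-F\|^2\le\|F^\circ-F\|^2+2\langle W,G-F^\circ\rangle+\eps\|Y\|^2 .
\end{equation}

\textbf{Effect of the noise:} Let $\mathcal{G}$ be the set of all $q\times b$ matrices whose rows lie on one walk from $0$ with $N$ moves. This set does not depend on $W$, and it contains $G$. There are at most $(2b+1)^N$ such walks, and each has at most $N+1$ points. Thus,
\[
\ln|\mathcal{G}|\le N\ln(2b+1)+q\ln(N+1)=\mathcal{O}(bL^4\eps^{-1/2}+qL).
\]
By \eqref{eq:sizes}, $\sigma^2L^4\eps^{-1/2}\le\eps q$. By \eqref{eq:width}, $\sigma^2L\le\eps b$. Hence, $\sigma^2(\ln|\mathcal{G}|+1)=\mathcal{O}(\eps qb)$.

Let $Z$ be the positive part of the maximum of $\langle W,G'-F^\circ\rangle/\|G'-F^\circ\|$ over $G'\in\mathcal{G}\setminus\{F^\circ\}$. Each of these ratios is sub-Gaussian with parameter $\sigma$. A union bound gives $\mathbb{P}(Z>z)\le|\mathcal{G}|e^{-z^2/(2\sigma^2)}$ for $z>0$, and therefore
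\[
\EE Z^2\le2\sigma^2(\ln|\mathcal{G}|+1)=\mathcal{O}(\eps qb).
\]
Furthermore,
\[
2\langle W,G-F^\circ\rangle\le2Z\big(\|G-F\|+\|F^\circ-F\|\big)\le\tfrac12\|G-F\|^2+\|F^\circ-F\|^2+3Z^2 .
\]
Together with \eqref{eq:basic}, this gives $\|G-F\|^2\le4\|F^\circ-F\|^2+6Z^2+2\eps\|Y\|^2$. We have $\EE\|Y\|^2\le(1+\sigma^2)qb\le2qb$ and $\|F^\circ-F\|^2\le2\|F^*-F\|^2+4\eps qb$. Thus,
\[
\EE\|G-F\|^2\le8\|F^*-F\|^2+\mathcal{O}(\eps qb).
\]
Summing over the blocks finishes the proof.
\end{proof}

\section{Proofs for the reduction in Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $N\in[2n,11n]$ be the number of tags, and index the columns by $\{1,\dots,R\}\times\mathbb{Z}_h$. Draw $\lceil N/h\rceil$ independent uniform words in $\mathbb{Z}_h^R$. For each word in turn, list its $h$ translates by multiples of $(1,\dots,1)$. Give the first $N$ words of this list to the tags. If tag $\alpha$ has the word $y$, let $I_\alpha=\{(i,y_i):1\le i\le R\}$.

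The $h$ translates of one word cover every column exactly once. Since $h\le n\le N$, each column is covered at least once, and at most $\lceil N/h\rceil\le12n/h$ times.

Two different translates of the same word give disjoint sets. For translates of independently drawn words, the size of the intersection is binomial with parameters $R$ and $1/h$. It exceeds $R/(10\kappa)$ with probability at most $2^Rh^{-R/(10\kappa)}\le2^{-R}$. There are at most $(11n)^2\le2^R/16$ pairs of tags.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Fix a satisfying assignment. Make every literal a child of the root, every variable a child of its false literal, and every clause a child of one of its true literals. By \eqref{eq:B}, the rows of the literals in $B$ sum to $\ones$. The children of a literal $\ell$ have pairwise disjoint sets of tags, all contained in $A(\ell)$. Hence, their vectors $X_u$ sum to at most $X_\ell$. All the other nodes are leaves with nonnegative rows. The claim follows from Lemma \ref{lem:sum}.
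\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
Let $B'\in\PP(T)$ for some tree $T$, and let $X'_{u,s}=\Lambda_sB'_{u,s}$. The rows of $X'$ are nonnegative, they satisfy the inequalities of Lemma \ref{lem:sum}, and the root row is $\Lambda$. Let $\theta=\gamma/(20D\sqrt\kappa)\le1/10$. Call a non-root node $u$ \emph{good} if $\|X'_u-X_u\|\le\theta\sqrt R$, and \emph{bad} otherwise. Let $\nu$ be the number of bad nodes. We will show that $\nu$ is at least a constant times $n$.

\textbf{Good nodes respect the tags:} Fix a tag $\alpha$. By the intersection bound, the average of $X_u$ over $I_\alpha$ is in $[1,1.1]$ if $\alpha\in A(u)$, and in $[0,0.1]$ otherwise. If $u$ is good, the Cauchy--Schwarz inequality shows that replacing $X_u$ with $X'_u$ changes this average by at most $\theta$. Hence, for good $u$,
\begin{equation}\label{eq:avg}
\frac1R\sum_{s\in I_\alpha}X'_{u,s}\in
\begin{cases}[0.9,\,1.2]&\text{if }\alpha\in A(u),\\ [0,\,0.2]&\text{otherwise.}\end{cases}
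\end{equation}
If a good node $u$ is an ancestor of another good node $v$, then $X'_u\ge X'_v$, and \eqref{eq:avg} gives $A(v)\subseteq A(u)$. Now consider the tag $\alpha_\ell$, $\alpha_x$ or $\beta_c$ of $v$, according to its type. By \eqref{eq:tags}, $u$ must be a literal, and $v$ must be its variable or a clause that contains it. In particular, no good literal has a good ancestor.

\textbf{Few good nodes avoid the literals:} Call a good variable or clause node an \emph{orphan} if it has no good ancestor. The good literals and the orphans form an antichain $\mathcal{A}$. Hence, $\sum_{u\in\mathcal{A}}X'_u\le\Lambda$.

The entries of $X_u$ sum to $R|A(u)|$, and at most $\kappa R$ of them are nonzero. For good $u$, the Cauchy--Schwarz inequality on these columns, and $X'_u\ge0$ on the others, give $\sum_sX'_{u,s}\ge R(|A(u)|-\theta\sqrt\kappa)$. Since $\sum_s\Lambda_s=R\sum_\ell|A(\ell)|$, we get
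\[
\sum_{u\in\mathcal{A}}\big(|A(u)|-\theta\sqrt\kappa\big)\le\sum_{\text{literals }\ell}|A(\ell)| .
\]
The terms $|A(\ell)|$ of the good literals cancel. The bad literals contribute at most $\kappa\nu$, and $|\mathcal{A}|\le10n$. Every orphan has at least one tag. Therefore, the number $o$ of orphans satisfies
\begin{equation}\label{eq:orphans}
o\le\kappa\nu+10n\theta\sqrt\kappa=\kappa\nu+\frac{\gamma n}{2D}.
\end{equation}

\textbf{Reading off an assignment:} Call a variable or clause \emph{placed} if it is good and not an orphan. A placed variable descends from a good literal of its own. This literal is unique, because good literals are not ancestors of one another. Make this literal false. Assign the other variables arbitrarily.

Consider a placed clause $c$ whose variables are all placed. It descends from a good literal $\ell\in c$. Let $x$ be the variable of $\ell$, and suppose that $\ell$ is false. Then $x$ also descends from $\ell$. Neither of the good nodes $x$ and $c$ is an ancestor of the other, so $X'_x+X'_c\le X'_\ell$. All three nodes have the tag $\alpha_c$, and \eqref{eq:avg} gives $1.8\le1.2$, a contradiction. Hence, $c$ is satisfied.

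It follows that at most $D(\nu+o)$ clauses are violated. Since $\varphi$ is far from satisfiable, \eqref{eq:orphans} gives $\gamma n\le D(\kappa+1)\nu+\gamma n/2$. That is, $\nu\ge\gamma n/(2D(\kappa+1))$. Finally, $\Lambda_s\le72n/h$, and so
\[
\|B'-B\|^2\ge\nu\,\theta^2R\Big(\frac h{72n}\Big)^2\ge c_1\frac{Rh^2}n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
Let $h=\min\{n,\lfloor p/R\rfloor\}\ge h_0$, and build $B$. Its entries lie in $[0,1]$, because every set $A(u)$ is contained in the set of some literal. Their denominators are at most $72n$. Repeat each non-root row $q'=\lfloor(q-1)/(10n)\rfloor\ge q/(40n)$ times, and each column $p'=\lfloor p/(Rh)\rfloor\ge p/(2Rh)$ times. Complete the result to a $q\times p$ matrix $F$, with ones in the root row and zeros elsewhere.

If $\varphi$ is satisfiable, expand each non-root node of the tree of Lemma \ref{lem:complete} into a path, and attach the added zero rows as leaves. Lemmas \ref{lem:sum} and \ref{lem:closure} give $F\in\PP$.

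Now let $\varphi$ be far from satisfiable, assume that the intersection bound holds, and let $F'\in\PP$. For $i\le q'$ and $j\le p'$, select the root, the $i$th copy of each non-root row, and the $j$th copy of each column. This submatrix of $F$ equals $B$. The same submatrix of $F'$ satisfies the PPM, by Lemma \ref{lem:closure}. Different selections overlap only in the root row, where $F'$ and $F$ agree. By Lemma \ref{lem:sound},
\[
\|F'-F\|^2\ge q'p'\,c_1\frac{Rh^2}n\ge\frac{c_1}{80}\,qp\,\frac h{n^2}.
\]
The claim follows from $h\ge\min\{n,p/(2R)\}$ and $R=\mathcal{O}(\log n)$.
\end{proof}

\section{Proofs of the main results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{th:upper}]
If $\eps\ge\sigma^2$, then $\EE\|G-F\|^2\le\EE\|W\|^2\le\eps qp$, because clipping cannot increase the distance to $F$. Otherwise, $L^3\eps_*\le\eps<\sigma^2$, and Theorem \ref{th:denoise} applies. In both cases, $G\in[0,1]^{q\times p}$ and
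\[
\EE\|G-F\|^2\le8\dist(F,\PP)^2+\mathcal{O}(\eps qp).
\]
By Theorem \ref{th:fit}, and since $\dist(G,\PP)\le\|G-F\|+\dist(F,\PP)$,
\[
\|\tilde F-F\|\le\|\tilde F-G\|+\|G-F\|\le5\|G-F\|+4\dist(F,\PP)+6\sqrt{\eps qp}.
\]
We square this inequality and take expectations. The running time follows from Theorems \ref{th:complexity} and \ref{th:denoise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
We use Assouad's lemma \cite{tsybakov} in the following form. Suppose that $\PP$ contains $F^0+\sum_{i=1}^N\omega_iE_i$ for all $\omega\in\{0,1\}^N$, where the matrices $E_i$ are orthogonal and have norm $\rho\le\sigma$. Then every estimator has $\EE\|\tilde F-F\|^2=\Omega(N\rho^2)$ for one of these matrices $F$. Indeed, for a uniform $\omega$, the coordinates along the $E_i$ are $N$ independent problems, each with two Gaussian hypotheses whose means are $\rho\le\sigma$ apart.

We give two such families. In both, the entries lie in $[0,1]$, the root row is $\ones$, and the rows are totally ordered. Thus, every matrix belongs to $\PP(T)$ for some path $T$.

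First, let each non-root row be either $0$ or $(\sigma/\sqrt p)\ones$. Here, $N=q-1$ and $\rho=\sigma$, which gives an error of $\Omega(\sigma^2/p)$.

Second, let $g=\max\{1,\lfloor(\sigma(q-1))^{2/3}\rfloor\}\le q-1$. Form $J=\lfloor(q-1)/g\rfloor$ groups of $g$ non-root rows, and set any remaining rows to $0$. Give group $j$ the value $(J-j+\omega_{j,s})\sigma/(3\sqrt g)$ in column $s$. These values do not increase with $j$. They are at most $1$, because $\sigma(q-1)\le(2g)^{3/2}\le3g^{3/2}$. Here, $N=Jp$ and $\rho=\sigma/3$, which gives an error of $\Omega(\sigma^2/g)=\Omega(\min\{\sigma^2,\sigma^{4/3}q^{-2/3}\})$.

The larger of $\sigma^2/p$ and $\min\{\sigma^2,\sigma^{4/3}q^{-2/3}\}$ is at least $\eps_*/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eth}]
We use two known results. By the sparsification lemma \cite{ipz}, the randomized ETH implies that no randomized algorithm decides 3-SAT with $n_0$ clauses in time $2^{o(n_0)}$. By the nearly linear PCP theorem \cite{bensasson,dinur}, and the degree reduction of \cite{py}, there are constants $a_0$, $D$ and $\gamma>0$ such that the following holds. A 3-CNF formula $\psi$ with $n_0$ clauses, $n_0$ large, can be mapped in polynomial time to a formula $\varphi$ as in Section \ref{sec:lower}, with $n\le n_0\log^{a_0}n_0$ clauses. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, $\varphi$ is far from satisfiable. By taking disjoint copies of $\varphi$ if needed, we can assume that $n\ge n_0$.

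Let $a=a_0+1$, and choose $C_0$ such that $C_0\log n\ge h_0R$ for all $n\ge2$. Suppose that an algorithm as in the theorem exists. Given $\psi$, compute $\varphi$, and let $t=\lceil C_1n\sqrt{\log n}\,\rceil$, where $C_1=\max\{11,11/c_2\}$. Let $q$, $p$ and $\eps$ be the parameters for this $t$. Since $\tau\ge t$, we have $q>10n$ and
\[
\eps\le\min\Big\{\frac1t,\frac p{t^2}\Big\}\le\frac{c_2}{11}\min\Big\{\frac1n,\frac p{n^2\log n}\Big\}.
\]
We also have $p\ge C_0\log t\ge h_0R$, and $n\ge h_0$ when $n_0$ is large.

Build $F$ using Theorem \ref{th:gap}, and run the algorithm on $F$. Reject $\psi$ if the algorithm does not return a tree $\tilde T$ within its time bound. Otherwise, compute $\dist(F,\PP(\tilde T))^2$. This is a rational convex quadratic program, and it can be solved exactly in polynomial time \cite{ktk}. Accept $\psi$ if and only if the result is at most $10\eps qp$.

If $\psi$ is satisfiable, then $F\in\PP$, and we accept with probability at least $9/10$, by Markov's inequality. If it is not, then $\dist(F,\PP)^2\ge11\eps qp$ with probability at least $15/16$, and in that event we reject. The total time is
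\[
2^{\mathcal{O}(t/\log^at)}+(qpt)^{\mathcal{O}(1)}=2^{\mathcal{O}(t/\log^at)}.
\]
Since $n_0\le t=\mathcal{O}(n_0\log^{a_0+1/2}n_0)$, this is $2^{o(n_0)}$, which contradicts the randomized ETH.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clones}]
Let $v_j$ be the mutation drawn from $Q_j$. Let $H$ be the restriction of $\tilde T$ to the root and these mutations, viewed as a tree on the clones. By Lemma \ref{lem:closure}, the corresponding rows of $\tilde F$ form a matrix in $\PP(H)$. Hence,
\[
\Delta(H)\le\frac1{qp}\sum_j|Q_j|\,\|\tilde F_{v_j}-f_j\|^2 .
\]
The expectation of the right-hand side, over the noise and the draws, is $\EE\|\tilde F-F\|^2/(qp)$, which is $\mathcal{O}(\eps)$ by Theorem \ref{th:upper}. If $H\ne H^*$, then $\Delta(H)\ge\mu$. By Markov's inequality, this has probability $\mathcal{O}(\eps/\mu)$.
\end{proof}

\end{document}
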